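# Exact Asymptotic Error of Hybrid Methods for Uniformly Lipschitzian Mappings of Asymptotically Quasi-Nonexpansive Type

Claude

*Autonomous unpublished manuscript*

**Abstract**

Puturong proposed two hybrid schemes for a uniformly $L$-Lipschitzian mapping $T$ of asymptotically quasi-nonexpansive type on a bounded closed convex subset of a Hilbert space. We determine how far their iterates can stay from $p=P_{F(T)}(x_0)$. For $1\le L<\pi/2$ let $\sigma_L\in(0,1]$ solve $\sin(\pi\sigma/2)=L\sigma$, and put $\sigma_L=0$ for $L\ge\pi/2$. Under Puturong's hypotheses,
$$\limsup_n\|x_n-p\|\le\sqrt{1-\sigma_L^2}\;\|x_0-p\|.$$
Over all admissible mappings and parameters this constant is best possible for each scheme. Hence the strong convergence asserted for the schemes holds for $L=1$ and fails for every $L>1$. For $L<\pi/2$ the bound follows from a sharp quantitative demiclosedness principle for uniformly $L$-Lipschitzian self-mappings of bounded closed convex sets. In the same range we find the optimal Hilbert space constant in a recent orbit error bound of Ma.

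**Keywords:** Asymptotically quasi-nonexpansive type, Uniformly $L$-Lipschitzian, Hybrid method, Demiclosedness principle, Sharp constant

## 1. Introduction

Throughout, $C$ is a nonempty bounded closed convex subset of a real Hilbert space $H$, and $F(T)$ is the fixed point set of a mapping $T:C\to C$. For $L\ge1$, we call $T$ *uniformly $L$-Lipschitzian* if
$$\|T^nx-T^ny\|\le L\|x-y\|\qquad(x,y\in C,\ n\ge1).$$
When $F(T)\ne\emptyset$, put
$$G_n=\sup_{x\in C,\ p\in F(T)}\big(\|T^nx-p\|-\|x-p\|\big)\ge0,\qquad \theta_n=G_n^2+2G_n\operatorname{diam}C .$$
We use the term *asymptotically quasi-nonexpansive type* in the uniform sense that $G_n\to0$. The mapping is *quasi-nonexpansive* if every $G_n$ is zero.

In 2003, Nakajo and Takahashi studied the following scheme, whose projection step goes back to Haugazeau (1968):
$$\begin{aligned}
y_n&=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
C_n&=\{v\in C:\|y_n-v\|\le\|x_n-v\|\},\\
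Q_n&=\{v\in C:\langle x_0-x_n,x_n-v\rangle\ge0\},\\
x_{n+1}&=P_{C_n\cap Q_n}(x_0).
\end{aligned}\tag{1}$$
Here $x_0\in C$ and $P$ is the metric projection. They obtained strong convergence to $P_{F(T)}(x_0)$ for nonexpansive $T$ when $\alpha_n\geq 0$ and $\sup\alpha_n<1$. Kim and Xu (2006) and Qin, Su and Shang (2008) treated asymptotically nonexpansive mappings.

Puturong then considered uniformly $L$-Lipschitzian mappings with $\sum G_n<\infty$. Both of that paper's schemes keep the last two lines of (1). After completing squares, the first is
$$\begin{aligned}
z_n&=\beta_nx_n+(1-\beta_n)T^nx_n,\\
y_n&=\alpha_nx_n+(1-\alpha_n)T^nz_n,\\
C_n&=\{v\in C:\|y_n-v\|^2\le\alpha_n\|x_n-v\|^2+(1-\alpha_n)(\|z_n-v\|^2+\theta_n)\},
\end{aligned}\tag{2}$$
where $\alpha_n,\beta_n\in(0,1)$, $\sup\alpha_n<1$ and $\beta_n\to1$. The second is
$$\begin{aligned}
y_n&=\alpha_nx_0+(1-\alpha_n)T^nx_n,\\
C_n&=\{v\in C:\|y_n-v\|^2\le\alpha_n\|x_0-v\|^2+(1-\alpha_n)(\|x_n-v\|^2+\theta_n)\},
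\end{aligned}\tag{3}$$
where $\alpha_n\in(0,1)$ and $\alpha_n\to0$. We call such parameters *admissible*.

Puturong's Theorems 3.1 and 3.2 assert that both schemes converge strongly to $P_{F(T)}(x_0)$. To show that a weak cluster point $q$ is fixed, the proof derives $\liminf\|x_{n_i}-q\|<L\liminf\|x_{n_i}-q\|$ from Opial's inequality. For $L>1$ this is not a contradiction. The missing ingredient is demiclosedness of $I-T$ at zero, which is classical for nonexpansive mappings (Browder, 1968). Methods that accumulate all earlier constraints can do without it (Cholamjiak & Suantai, 2009; Bauschke, Chen & Wang, 2012), but (2) and (3) are not of that kind.

In 2026, Ma, and independently Tingley and Tingley, proved that a uniformly $L$-Lipschitzian $T:C\to C$ has a fixed point whenever $L<\pi/2$. An example of Baillon (1979) shows that $\pi/2$ is the threshold. Ma (2026, Theorem 4) also proved, even in CAT(0) spaces, that for $L<\pi/2$ and a Banach limit $\operatorname{LIM}$,
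$$\operatorname{dist}(x,F(T))\le\frac{(\operatorname{LIM}_n\|T^nx-x\|^2)^{1/2}}{\sqrt{1-(2L/\pi)^2}} .\tag{4}$$

Our aim is to answer the following question: *what accuracy does the constant $L$ guarantee in schemes (2) and (3)?* The function
$$\Lambda(\sigma)=\frac{\sin(\pi\sigma/2)}{\sigma}\qquad(0<\sigma\le1)$$
decreases strictly from $\pi/2$ to $1$. Define $\sigma_L$ by $\Lambda(\sigma_L)=L$ if $1\le L<\pi/2$, put $\sigma_L=0$ if $L\ge\pi/2$, and set
$$E(L)=\sqrt{1-\sigma_L^2}.$$
Theorems 3.2 and 3.4 show that the worst asymptotic relative error of each scheme, over all admissible data, is exactly $E(L)$. For example, $E(\sqrt2)=\sqrt3/2$. As $L\downarrow1$ we have $E(L)\sim\sqrt{2(L-1)}$, so $L=1.01$ already allows a permanent error of about $14\%$.

Theorems 3.1 and 3.3 give the sharp demiclosedness estimate behind this result. They also show that in Hilbert space the constant in (4) can be lowered to $1/\sigma_L$ and no further.

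The upper bounds use the curve of invariant means constructed by Ma and by Tingley and Tingley, which has a precursor in Tingley (1984). We estimate this curve against a cone, where they use a ball. Like Baillon's mapping, our examples are built from a shift. The additional work is to make them quasi-nonexpansive without increasing the constant, and to control the entire hybrid trajectory.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and fix a Banach limit $\operatorname{LIM}$. We use the identity
$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2,\tag{5}$$
and the inequality $\langle x-P_Kx,\,y-P_Kx\rangle\le0$ for $y$ in a closed convex set $K$.

The first lemma is the valid part of Puturong's argument.

**Lemma 2.1** *Let $T$ be uniformly $L$-Lipschitzian, with $F(T)\neq\emptyset$ and $G_n\to0$. Then $F(T)$ is closed and convex. For (2) or (3) with admissible parameters, $F(T)\subset C_n\cap Q_n$ for all $n$, and $\|x_n-Tx_n\|\to0$.*

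**Proof** For $p\in F(T)$ and $x\in C$ we have $\|T^nx-p\|^2\le\|x-p\|^2+\theta_n$. If $z$ is a convex combination of two fixed points, (5) therefore gives $\|T^nz-z\|^2\le\theta_n\to0$. By continuity $Tz=z$, and $F(T)$ is closed. Identity (5) also gives $F(T)\subset C_n$. The projection inequality and induction give $F(T)\subset Q_n$.

Since $x_{n+1}\in Q_n$,
$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2,$$
so $x_{n+1}-x_n\to0$. In (2) we also have $z_n-x_n\to0$. In either scheme, $x_{n+1}\in C_n$ now yields $y_n-x_n\to0$, and hence $T^nx_n-x_n\to0$. Finally,
$$\|Tx_n-x_n\|\le L\|x_n-T^nx_n\|+(L+1)\|x_n-x_{n+1}\|+\|T^{n+1}x_{n+1}-x_{n+1}\|\to0.\qquad\square$$

A *mean* on $C$ is a positive linear functional $\mu$ on the bounded real functions on $C$, with $\mu(1)=1$. It is *invariant* if $\mu(\varphi\circ T)=\mu(\varphi)$ for all $\varphi$. Its barycenter $b_\mu\in C$ and radius $r_\mu\geq0$ are defined by
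$$\langle b_\mu,h\rangle=\mu_x\langle x,h\rangle\quad(h\in H),\qquad r_\mu^2=\mu_x\|x-b_\mu\|^2.$$
Thus
$$\mu_x\|x-a\|^2=r_\mu^2+\|b_\mu-a\|^2\qquad(a\in H).\tag{6}$$
If $\mu$ is invariant and $T$ is $L$-Lipschitzian, the choice $a=Tb_\mu$ gives
$$\|Tb_\mu-b_\mu\|\le Lr_\mu.\tag{7}$$

**Lemma 2.2** (cf. Ma, 2026; Tingley & Tingley, 2026) *Let $T$ be uniformly $L$-Lipschitzian and let $\mu$ be an invariant mean. For $0\le s\le1$ there are invariant means $\mu_s$, with barycenters $b_s$, and vectors $W_s$ in a Hilbert space, such that $\mu_0=\mu$, $\|W_s\|=r_{\mu_s}$, $\langle W_0,W_1\rangle=0$ and*
$$\|b_s-b_{s'}\|^2+\|W_s-W_{s'}\|^2\le L^2r_\mu^2|s-s'|^2 .$$

**Proof** Put
$$Z_s(k,x)=T^k((1-s)x+sb_\mu),\qquad \mu_s(\varphi)=\operatorname{LIM}_k\mu_x\varphi(Z_s(k,x)).$$
These means are invariant and $\mu_0=\mu$. Give the bounded maps $\mathbb N\times C\to H$ the semi-inner product $\operatorname{LIM}_k\mu_x\langle\cdot,\cdot\rangle$, and pass to the associated Hilbert space.

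The vector $W_s=Z_s-b_s$ has norm $r_{\mu_s}$ and is orthogonal to the constant maps. The required inequality thus follows from $\|Z_s-Z_{s'}\|\le Lr_\mu|s-s'|$. Finally, $W_1$ does not depend on $x$, while $\mu_x\langle T^kx-b_\mu,h\rangle=0$ for all $k$ and $h$. Hence $\langle W_0,W_1\rangle=0$. $\square$

We also need the theorem of Kirszbraun (1934) with a side condition. The proof adapts the classical minimax argument (Schoenberg, 1953).

**Lemma 2.3** *Let $Y$ be a Hilbert space, $A\subset H$ and $L\ge1$. Every $L$-Lipschitzian $\Phi:A\to Y$ satisfying $\|\Phi x\|\le\|x\|$ extends to $H$ with both properties.*

**Proof** By Zorn's lemma and weak compactness of balls, it suffices to add one point $x$ to a finite set $A=\{x_1,\dots,x_k\}$. If $x=0$, assign the value $0$. Otherwise put $y_i=\Phi x_i$, and let $y$ minimize
$$\max\Big\{\frac{\|y\|}{\|x\|},\ \max_i\frac{\|y-y_i\|}{L\|x-x_i\|}\Big\}$$
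over the span of the $y_i$. We must show that the minimum $\tau$ is at most $1$. Suppose $\tau>1$.

By minimality, $y$ is a convex combination of those centers among $0,y_1,\dots,y_k$ at which the maximum is attained. Let $\lambda_0,\dots,\lambda_k$ be the weights, and put $p_i=y_i-y$ and $q_i=x_i-x$. All sums below are over $i\ge1$ with $\lambda_i>0$. We have $\sum\lambda_ip_i=\lambda_0y$.

For these indices, $\|p_i\|=\tau L\|q_i\|$ and $\|p_i-p_j\|\le L\|q_i-q_j\|$. Hence $\langle p_i,p_j\rangle\ge\tau^2L^2\langle q_i,q_j\rangle$, strictly if $i\neq j$. Therefore
$$\lambda_0\|y\|\ge\tau L\Big\|\sum\lambda_iq_i\Big\|,$$
strictly if the sum has at least two terms. If $\lambda_0=0$, there are at least two terms because $p_i\ne0$, which is impossible. So $\lambda_0>0$, $\|y\|=\tau\|x\|$ and $\|\sum\lambda_iq_i\|\le\lambda_0\|x\|$. It follows that
$$\begin{aligned}
0&\ge\sum\lambda_i(\|y_i\|^2-\|x_i\|^2)\\
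&=\sum\lambda_i\big(\|y\|^2-\|x\|^2+\|p_i\|^2-\|q_i\|^2\big)+2\lambda_0\|y\|^2-2\Big\langle x,\sum\lambda_iq_i\Big\rangle\\
&\ge2\lambda_0(\tau^2-1)\|x\|^2>0,
\end{aligned}$$
a contradiction. $\square$

## 3. Main Results

We prove the upper bounds first and then construct the extremal mappings.

**Lemma 3.1** *Let $T:C\to C$ be uniformly $L$-Lipschitzian with $1\le L<\pi/2$. Every invariant mean $\mu$ satisfies*
$$\operatorname{dist}(b_\mu,F(T))\le\frac{E(L)}{\sigma_L}\,r_\mu .$$

**Proof** Fix $0<\sigma<\sigma_L$ and put $\kappa=\sqrt{1-\sigma^2}$. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon\kappa^2)\Lambda(\sigma)>L$. We claim that for each invariant mean $\mu$ there is an invariant mean $\mu'$ with
$$\sigma\|b_{\mu'}-b_\mu\|+\kappa r_{\mu'}\le(1-\varepsilon)\kappa r_\mu.\tag{8}$$

We may assume $r=r_\mu>0$. Suppose that (8) fails for all the means $\mu_s$ of Lemma 2.2. Put
$$h(s)=\|b_s-b_\mu\|,\qquad\rho(s)=\|W_s\|,\qquad m(s)=\sigma\rho(s)-\kappa h(s)+\frac{(1-\varepsilon)\kappa^2r}{\sigma}.$$
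The failure of (8) says exactly that $\sigma m(s)<\rho(s)$. Also $m(0)=(1-\varepsilon\kappa^2)r/\sigma>0$.

Let $s_1\in(0,1]$ be the first $s$ at which $m(s)=0$ or $\langle W_s,W_0\rangle=0$. For $s<s_1$, let $\psi(s)\in[0,\pi/2)$ be the angle between $W_s$ and $W_0$. Then $\rho\cos\psi$ is the component of $W_s$ along $W_0$, and $\rho\sin\psi$ is the norm of the orthogonal component. By Lemma 2.2 the curve $(h,\rho\cos\psi,\rho\sin\psi)$ is $Lr$-Lipschitzian.

The function
$$J(s)=m(s)\sin\big(\sigma(\tfrac\pi2-\psi(s))\big)$$
is locally Lipschitzian on $[0,s_1)$. By the Cauchy–Schwarz inequality, almost everywhere
$$J'^2\le m'^2+\sigma^2m^2\psi'^2\le h'^2+\rho'^2+\rho^2\psi'^2\le L^2r^2 .$$
Moreover $J(s)\to0$ as $s\uparrow s_1$. Indeed, if $m(s_1)>0$, then $\rho(s_1)>0$ and $\psi(s)\to\pi/2$. Hence
$$(1-\varepsilon\kappa^2)\Lambda(\sigma)\,r=J(0)\le Lr,$$
contrary to the choice of $\varepsilon$. This proves the claim.

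Apply (8) repeatedly, starting from $\mu$. The resulting barycenters $b^{(j)}$ and radii $r_j$ satisfy
$$r_{j+1}\le(1-\varepsilon)r_j,\qquad \sigma\|b^{(j+1)}-b^{(j)}\|\le\kappa(r_j-r_{j+1}).$$
So $b^{(j)}$ converges to a point within distance $\kappa r_\mu/\sigma$ of $b_\mu$. This point is fixed, by (7). Now let $\sigma\uparrow\sigma_L$. $\square$

**Theorem 3.1** *Let $T:C\to C$ be uniformly $L$-Lipschitzian with $1\le L<\pi/2$.*

*(i) If $x_n\in C$, $x_n\rightharpoonup q$ and $\|x_n-Tx_n\|\to0$, then*
$$\operatorname{dist}(q,F(T))\le\frac{E(L)}{\sigma_L}\liminf_n\|x_n-q\|.$$

*(ii) For every $x\in C$,*
$$\operatorname{dist}(x,F(T))\le\frac1{\sigma_L}\big(\operatorname{LIM}_n\|T^nx-x\|^2\big)^{1/2}.$$

**Proof** (i) Pass to a subsequence along which $\|x_n-q\|$ tends to its lower limit $r$. The mean $\mu(\varphi)=\operatorname{LIM}_k\operatorname{LIM}_n\varphi(T^kx_n)$ is invariant. Since $T^kx_n-x_n\to0$ for each fixed $k$, we have $b_\mu=q$ and $r_\mu=r$. Apply Lemma 3.1.

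(ii) Take $\mu(\varphi)=\operatorname{LIM}_n\varphi(T^nx)$. By Lemma 3.1 and the Cauchy–Schwarz inequality,
$$\sigma_L\operatorname{dist}(x,F(T))\le\sigma_L\|x-b_\mu\|+E(L)r_\mu\le\big(\|x-b_\mu\|^2+r_\mu^2\big)^{1/2}.$$
Now use (6). $\square$

For $L=1$, part (i) is Browder's demiclosedness principle at zero. Part (ii) is strictly stronger than (4) for every $L\in[1,\pi/2)$, because $(\sin a/a)^2\ge1-a^2/3$ gives $1-(2L/\pi)^2\le\pi^2\sigma_L^2/12<\sigma_L^2$.

**Theorem 3.2** *Let $T:C\to C$ be uniformly $L$-Lipschitzian, $L\geq1$, with $F(T)\ne\emptyset$ and $G_n\to0$. Let $\{x_n\}$ be generated by (2) or (3) with admissible parameters, and put $p=P_{F(T)}(x_0)$. Then*
$$\limsup_n\|x_n-p\|\le E(L)\,\|x_0-p\|.$$

**Proof** By Lemma 2.1, $p\in Q_n$. This means that
$$\|x_n-p\|^2\le\langle x_n-p,x_0-p\rangle.\tag{9}$$
This settles the cases $L\ge\pi/2$ and $x_0=p$.

Otherwise put $D=\|x_0-p\|$ and $a=\limsup\|x_n-p\|$. Choose a subsequence along which $\|x_n-p\|\to a$, $x_n\rightharpoonup q$ and $\|x_n-q\|\to r$. Then $a^2=r^2+\|q-p\|^2$.

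Let $t=\langle q-p,x_0-p\rangle/D$. By (9), $a^2\le tD$, and so $0\le t\le\|q-p\|$. Since $\langle z-p,x_0-p\rangle\le0$ for all $z\in F(T)$, we also have $t\le\operatorname{dist}(q,F(T))$. Lemma 2.1 and Theorem 3.1(i) give $\sigma_Lt\le E(L)r$. Consequently
$$t^2=\sigma_L^2t^2+E(L)^2t^2\le E(L)^2\big(r^2+\|q-p\|^2\big)=E(L)^2a^2 .$$
Thus $a^2\le E(L)aD$, as required. $\square$

We turn to the examples. From now on $Y=\ell^2(\mathbb Z)$, $H=Y\oplus\mathbb R$, $B$ is the closed unit ball of $H$, and $x_0=(0,1)$. We write points of $H$ as $x=(\bar x,t)$. Let $U$ be the bilateral shift of $Y$, and put $S(\bar x,t)=(U\bar x,t)$.

Fix $\sigma\in(0,1)$, and put $\kappa=\sqrt{1-\sigma^2}$, $\vartheta=\pi\sigma/2$ and $\Lambda=\Lambda(\sigma)$. For a unit vector $\xi\in Y$, the vectors
$$g(\xi)=(\sigma\xi,\kappa),\qquad\nu(\xi)=(-\kappa\xi,\sigma)$$
are orthonormal, and $x_0=\kappa g(\xi)+\sigma\nu(\xi)$. The function
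$$d(x)=\sigma t-\kappa\|\bar x\|$$
is $1$-Lipschitzian, and its zero set is the cone $\{mg(\xi):m\ge0,\ \|\xi\|=1\}$. With $k=1-\langle\xi,\xi'\rangle$, direct expansion gives
$$\|mg(\xi)+h\nu(\xi)-m'g(\xi')\|^2=h^2+(m-m')^2+2m'\sigma(m\sigma-h\kappa)k.\tag{10}$$

Fix a unit vector $f\in Y$ with nonnegative coordinates, and define
$$M=\{mg(\xi):0\le m\le\kappa,\ \|\xi\|=1,\ \langle\xi,f\rangle\ge0\},\qquad M_+=\{x\in M:\bar x\ge0\text{ coordinatewise}\}.$$
Note that $S(M_+)=M_+$. For a point of $M$, write $\xi=\cos\psi\,f+\sin\psi\,\zeta$, where $0\le\psi\le\pi/2$ and $\zeta\perp f$ is a unit vector. Set
$$V(mg(\xi))=m\big(\cos(\sigma\psi)f+\sin(\sigma\psi)\zeta\big).$$
Then $V$ is a norm-preserving bijection of $M$ onto the closed convex set
$$K=\{y\in Y:\|y\|\le\kappa,\ \langle y,f\rangle\ge\|y\|\cos\vartheta\}.$$
Finally put $\lambda=(1-\tan^2(\vartheta/2))/\kappa^2$. Strict convexity gives $\tan(\pi\sigma/4)<\sigma$, so $\lambda>1$.

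**Lemma 3.2** *(i) For $u,u'\in M$ we have $\|u-u'\|\le\|Vu-Vu'\|\le\Lambda\|u-u'\|$.*

*(ii) If $u=mg(f)\in M$, $u'\in M$ and $\|u'\|\le\lambda m$, then*
$$\|Vu-Vu'\|\le\Lambda\|u+h\nu(f)-u'\|\qquad\text{for every }h\in\mathbb R .$$

**Proof** Since $a\cot a$ is decreasing, the quotient $\sin(\sigma a)/\sin a$ increases on $(0,\pi/2]$ from $\sigma$ to $\sigma\Lambda$.

(i) With $m,m',\psi,\psi'$ fixed, both squared distances are affine functions of $\langle\zeta,\zeta'\rangle$. So it suffices to treat $\zeta'=\pm\zeta$. Then, with $a=|\psi\mp\psi'|/2\le\pi/2$,
$$\|u-u'\|^2=(m-m')^2+4mm'\sigma^2\sin^2a,\qquad\|Vu-Vu'\|^2=(m-m')^2+4mm'\sin^2(\sigma a),$$
and (i) follows.

(ii) Here $k=1-\cos\psi'\in[0,1]$ and $m'\le\lambda m$. Hence
$$h^2-2m'\sigma\kappa kh\ge-m'^2\sigma^2\kappa^2k^2\ge-\lambda mm'\sigma^2\kappa^2k .$$
Since $2-\lambda\kappa^2=2/(1+\cos\vartheta)$ and $\Lambda\sigma=\sin\vartheta$, formula (10) gives
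$$\Lambda^2\|u+h\nu(f)-u'\|^2\ge(m-m')^2+2mm'k(1-\cos\vartheta).$$
Comparing the quotient above at $\psi'/2$ and at $\pi/4$ gives $1-\cos(\sigma\psi')\le k(1-\cos\vartheta)$. So the right side is at least $\|Vu-Vu'\|^2$. $\square$

**Lemma 3.3** *Let $M\subset A\subset B$ and $L\ge1$. Let $\Phi:A\to K$ be $L$-Lipschitzian, with $\Phi=V$ on $M$ and $\|\Phi x\|\le\|x\|$ on $A$. Then there is a quasi-nonexpansive, uniformly $L$-Lipschitzian $T:B\to B$ with $F(T)=\{0\}$ such that*
$$T^nx=S^nu\quad(n\ge1)\qquad\text{whenever }x\in A,\ u\in M_+,\ \Phi x=Vu .$$

**Proof** Extend $\Phi$ by Lemma 2.3. Let $\operatorname{Abs}:M\to M_+$ replace each coordinate of $\bar x$ by its absolute value. This map is nonexpansive and preserves norms. By Lemma 3.2(i),
$$R=\operatorname{Abs}\circ V^{-1}\circ P_K\circ\Phi$$
is an $L$-Lipschitzian retraction onto $M_+$ with $\|Rx\|\le\|x\|$.

Put $T=SR$. Since $S(M_+)=M_+$, we have $T^n=S^nR$. A fixed point $x$ lies in $M_+$ and satisfies $U\bar x=\bar x$, so $x=0$. All assertions follow. $\square$

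**Theorem 3.3** *For every $1<L<\pi/2$, both constants in Theorem 3.1 are attained by a single quasi-nonexpansive, uniformly $L$-Lipschitzian mapping $T:B\to B$.*

**Proof** Take $\sigma=\sigma_L$, so that $\Lambda=L$ and $\kappa=E(L)$. Let $A=M\cup\{x_0\}$, and extend $V$ by $\Phi x_0=V(\kappa g(f))$. By Lemma 3.2, Lemma 3.3 applies.

We obtain $T^nx_0=\kappa g(U^nf)$. So $\|T^nx_0-x_0\|=\sigma$ for all $n\geq1$, while $\operatorname{dist}(x_0,F(T))=1$. This is equality in (ii).

Next let $\xi_n$ be the normalized indicator of $\{1,\dots,n\}$, and put $x_n=\kappa g(\xi_n)$. Then $Tx_n-x_n=Sx_n-x_n\to0$ and $x_n\rightharpoonup q=(0,\kappa^2)$. Since $\|x_n-q\|=\kappa\sigma$ and $\operatorname{dist}(q,F(T))=\kappa^2$, equality holds in (i). $\square$

It remains to force the hybrid iterates to behave like this last sequence. They will approach the cone along a straight line and then travel around it with steps of order $1/n$. Their residuals will have the smaller order $n^{-3/2}$, which lets us prescribe the values of $T^n$ at almost no cost in the Lipschitz constant.

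**Lemma 3.4** *Let $L>\Lambda(\sigma)$ and $\varepsilon>0$. For $n\ge1$ let $0\le a_n<c_n$, where $a_n\to0$, $\inf c_n>0$ and $\sup c_n<1$. Then there are a quasi-nonexpansive, uniformly $L$-Lipschitzian $T:B\to B$ with $F(T)=\{0\}$, and points $x_n,u_n\in B$ with $x_1=x_0$, such that the following hold for $n\geq1$.*

*(a) $T^nx_n=T^nz_n=u_n$, where $z_n=x_n+a_n(u_n-x_n)$.*

*(b) $x_{n+1}=P_{D_n}(x_0)$ and $\langle x_0-x_n,x_n-x_{n+1}\rangle\ge0$, where*
$$D_n=\{v\in H:\langle v-x_n,u_n-x_n\rangle\ge c_n\|u_n-x_n\|^2\}.$$

*(c) $\lim\|x_n\|>\kappa-\varepsilon$, and $\{x_n\}$ converges weakly to a nonzero point.*

*(d) The ratios $\|u_n-x_n\|/\|u_n-x_0\|$ lie in $(0,1]$ and tend to $0$.*

**Proof** Put $c=\frac12\inf c_n$. Fix $\eta\in(0,1/4)$ so small that
$$L_1:=\frac{\Lambda}{1-4\eta}<L,\qquad\tan2\eta<\min\{\varepsilon,\kappa/2\},\qquad\kappa\le\lambda(\kappa-\tan2\eta).\tag{11}$$

Let $f_0=f,f_1,f_2,\dots$ be orthonormal vectors of $Y$ with nonnegative coordinates. They will be specified in Step 3, and no constant before that step depends on their choice. Define
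$$\xi(i+s)=\cos(\pi s/2)f_i+\sin(\pi s/2)f_{i+1}\qquad(i=0,1,\dots;\ 0\le s\le1).$$
Then $\xi(\tau)\rightharpoonup0$ as $\tau\to\infty$. Checking equal, adjacent and nonadjacent unit intervals gives
$$\tfrac12\min\{1,|\tau-\tau'|\}\le\|\xi(\tau)-\xi(\tau')\|\le\tfrac\pi2|\tau-\tau'|.\tag{12}$$

The construction depends on an integer $N$, always taken sufficiently large. Constants in $O(\cdot)$ are independent of $n$ and $N$. The symbol $o(1)$ denotes a quantity that tends to $0$ as $N\to\infty$, uniformly in the other indices.

*Step 1: the trajectory.* Given numbers $\eta_n\in[\eta,2\eta]$ and $\tau_n\ge0$, put
$$w_n=-\sin\eta_n\;g(\xi(\tau_n))-\cos\eta_n\;\nu(\xi(\tau_n)),\qquad\rho_n=\frac{\sigma}{\cos\eta_n}.$$
The vector $w_n$ has norm one. By (11), $\rho_n\le1$ and $\bar w_n$ is a positive multiple of $\xi(\tau_n)$. Hence
$$d(x_0+rw_n)=(\rho_n-r)\cos\eta_n\qquad(r\ge0).\tag{13}$$
Starting from $r_1=0$, define for $n\ge1$
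$$\begin{aligned}
x_n&=x_0+r_nw_{n-1},&\gamma_n&=\rho_{n-1}-r_n,\\
\ell_n&=\min\{\ell>0:d(x_n+\ell w_n)=0\},\qquad&u_n&=x_n+\ell_nw_n,\\
r_{n+1}&=r_n\langle w_{n-1},w_n\rangle+c_n\ell_n .
\end{aligned}$$

For $0\le n<N$ take $\eta_n=\eta$ and $\tau_n=0$. For $1\le n<N$ we then have
$$\ell_n=\gamma_n,\qquad \gamma_{n+1}=(1-c_n)\gamma_n,\qquad u_n=u_1=(\kappa-\sigma\tan\eta)g(f).$$
In particular $0<\gamma_N=o(1)$. For $n\ge N$ define $\tau_n$ and $\eta_n$ by
$$s_n=\big(n-N+\gamma_N^{-2/3}\big)^{-1},\qquad\tau_n=\tau_{n-1}+s_n,\qquad\rho_n=\rho_{n-1}+s_n^{3/2}.$$
Then $\tau_n\to\infty$ and $\sum_{n\ge N}s_n^{3/2}=o(1)$. So $\eta_n$ increases to some $\eta_\infty\le2\eta$, and $\eta_n-\eta_{n-1}=O(s_n^{3/2})$. By (12),
$$\omega_n:=\|w_n-w_{n-1}\|\le2s_n .$$

We show by induction that the recursion is well defined and that
$$s_n^{3/2}\le\gamma_n\le\frac4c\,s_n^{3/2}\qquad(n\ge N).\tag{14}$$
This holds for $n=N$. Assume it for $n$. By (13),
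$$|d(x_n+\ell w_n)-(\gamma_n-\ell)\cos\eta_{n-1}|\le\ell\omega_n\qquad(\ell\ge0).$$
So $\ell_n$ exists and $\ell_n=(1+O(s_n))\gamma_n$. In particular $c\gamma_n\le c_n\ell_n\le\gamma_n$ and $r_{n+1}>0$. Now
$$\gamma_{n+1}=\gamma_n-c_n\ell_n+s_n^{3/2}+\tfrac12r_n\omega_n^2 ,$$
and the last term is at most $s_n^{3/2}$. Therefore
$$s_n^{3/2}\le\gamma_{n+1}\le\frac4c\Big(1-\frac c2\Big)s_n^{3/2}.$$
Since $s_{n+1}/s_n=1/(1+s_n)$, this proves (14) for $n+1$.

For $n\ge N$ put
$$\tilde u_n=x_n+\gamma_nw_{n-1}=(\kappa-\sigma\tan\eta_{n-1})\,g(\xi(\tau_{n-1})).$$
Then
$$\|u_n-\tilde u_n\|=O(s_n\gamma_n).\tag{15}$$
Thus $\kappa/3\le\|u_n\|\le\kappa$ for all $n$. As $d(u_n)=0$ and $\bar u_n\ge0$, we get $u_n\in M_+$. Each $x_n$ lies on a segment from $x_0$ to a point of $M$, so $x_n\in B$.

The half-space in (b) is $D_n=\{v:\langle v-x_0,w_n\rangle\ge r_{n+1}\}$, so $P_{D_n}(x_0)=x_{n+1}$. The inequality in (b) follows from $r_{n+1}\langle w_n,w_{n-1}\rangle\ge r_n$. This is clear for $n<N$. For $n\ge N$,
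$$r_{n+1}\langle w_n,w_{n-1}\rangle-r_n\ge\tfrac12c_n\ell_n-r_n\omega_n^2\ge\tfrac c2s_n^{3/2}-4s_n^2\ge0 .$$

Since $x_n-\tilde u_n\to0$, we have $\|x_n\|\to m_\infty:=\kappa-\sigma\tan\eta_\infty$ and $x_n\rightharpoonup(0,\kappa m_\infty)$. This gives (c). For $n<N$ the point $x_n$ lies between $x_0$ and $u_n$. For $n\geq N$ we have $\ell_n=O(s_n^{3/2})$ and $\|u_n-x_0\|\ge d(x_0)=\sigma$. This gives (d).

*Step 2: the prescribed values are compatible.* Put $X_n=\{x_n,z_n\}$ and $A=M\cup\bigcup_nX_n$. Define $\Phi_0=V$ on $M$ and $\Phi_0=Vu_n$ on $X_n$. The estimates below also show that these sets are pairwise disjoint.

Each $x\in X_n$ has the form $u_n-\ell w_n$ with $0<\ell\le\ell_n$, and $d(x)>0$. For every unit vector $\xi'$,
$$\langle g(\xi'),w_n\rangle\le\langle g(\xi(\tau_n)),w_n\rangle<0.$$
Hence $\langle u_n,w_n\rangle\le0$, and
$$\|u_n\|\le\|x\|\qquad(x\in X_n).\tag{16}$$

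We next prove that
$$\|Vu_n-Vu'\|\le L_1\|x-u'\|\qquad(x\in X_n,\ u'\in M).\tag{17}$$

If $n<N$, then $x=u+d(x)\nu(f)$, where $u=mg(f)$, $\kappa-\sigma\tan\eta\le m\le\kappa$ and $\|u-u_1\|=d(x)\tan\eta$. Also $d(x)\le\|x-u'\|$. By (11), Lemma 3.2(ii) applies to $u$ and $u'$. Together with Lemma 3.2(i), it gives
$$\|Vu_1-Vu'\|\le\Lambda(1+\tan\eta)\|x-u'\|\le L_1\|x-u'\|.$$

If $n\ge N$, write $u_n=mg(\xi')$. By (15), $\|\xi'-\xi(\tau_n)\|=o(1)$. So the point $x^*=u_n+\ell\nu(\xi')$ satisfies $\|x-x^*\|\le3\eta\ell$. By (10),
$$\|x^*-u'\|^2\ge\ell^2+\Big(1-\frac{\ell\kappa}{m\sigma}\Big)\|u_n-u'\|^2,$$
where $\ell\kappa/(m\sigma)=o(1)$. Consequently
$$\|x-u'\|\ge(1-3\eta)\|x^*-u'\|\ge(1-4\eta)\|u_n-u'\|,$$
and (17) follows from Lemma 3.2(i).

Now let $x\in X_j$ and $x'\in X_n$ with $j<n$. There are three cases.

*Case $n<N$.* The values of $\Phi_0$ at $x$ and $x'$ agree. The points are distinct, because $x_1,z_1,x_2,z_2,\dots,x_N$ lie in this order on a segment and $a_j<c_j$.

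*Case $n=N$.* We have
$$\|x-x_N\|\ge(c_{N-1}-a_{N-1})\gamma_{N-1}\ge c\gamma_N,\qquad \|z_N-x_N\|=o(1)\gamma_N.$$
Thus $\|x-x'\|\ge c\gamma_N/2$. Since $\tilde u_N=u_1$, estimate (15) gives $\|\Phi_0x-\Phi_0x'\|=o(1)\|x-x'\|$.

*Case $n>N$.* Put $i=\max\{j,N\}<n$. The vector $\bar x$ is within $O(s_i^{3/2})$ of the ray through $\xi(\tau_{i-1})$. The vector $\bar x'$ is within $O(s_i^{3/2})$ of $b\,\xi(\tau_{n-1})$ for some $b\ge\sigma\kappa/2$. Moreover $\tau_{n-1}-\tau_{i-1}\ge s_i$. The distance from one unit vector to the ray through another is at least half the distance between them. So (12) yields
$$\|x-x'\|\ge\frac{\sigma\kappa}{8}s_i-O(s_i^{3/2})\ge\frac{\sigma\kappa}{10}s_n .$$
Hence $\|x'-u_n\|\le\ell_n=o(1)\|x-x'\|$. Applying (17) to $x\in X_j$ and $u'=u_n$, we get
$$\|\Phi_0x-\Phi_0x'\|\le(L_1+o(1))\|x-x'\|.$$

We now fix $N$ so large that $\Phi_0$ is $L_2$-Lipschitzian on $A$ for some $L_2<L$.

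*Step 3: compensating for the shift.* Let $\delta_n$ be the smaller of $\min_{X_n}d$ and the distance from $X_n$ to $\bigcup_{j\ne n}X_j$. The sets $X_j$ are finite and disjoint, and $\max_{X_j}d\to0$, so $\delta_n>0$. The number $\delta_n$ does not depend on the choice of the $f_i$, and $\operatorname{dist}(X_n,A\setminus X_n)\ge\delta_n$.

Each $\bar u_n$ is a combination of at most four of the $f_i$, with coefficients in $[0,1]$ that are already determined. Each $f_i$ occurs for only finitely many $n$. Let the $f_i$ be normalized indicators of disjoint intervals of $\mathbb Z$, of lengths $k_i$. Then $\|U^{-n}f_i-f_i\|\le\sqrt{2n/k_i}$. We can therefore choose the $k_i$ so that
$$\Lambda\|S^{-n}u_n-u_n\|\le\tfrac12(L-L_2)\delta_n\qquad\text{for all }n\geq1 .$$

Define $\Phi=V$ on $M$ and $\Phi=V(S^{-n}u_n)$ on $X_n$. By the last inequality, $\Phi$ is $L$-Lipschitzian. By (16), $\|\Phi x\|\le\|x\|$. Lemma 3.3 provides $T$ with $T^nx=S^nS^{-n}u_n=u_n$ for $x\in X_n$. This is (a). $\square$

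**Theorem 3.4** *Let $L>1$ and $\varepsilon>0$.*

*(i) Let $\{\alpha_n\}$ and $\{\beta_n\}$ be any admissible parameters for (2) with $\alpha_n<\beta_n^2$ for all $n\ge1$. There is a quasi-nonexpansive, uniformly $L$-Lipschitzian $T:B\to B$ with $F(T)=\{0\}$ such that the sequence generated by (2) from $x_0=(0,1)$ satisfies*
$$\lim_n\|x_n-P_{F(T)}(x_0)\|>(E(L)-\varepsilon)\,\|x_0-P_{F(T)}(x_0)\|$$
*and converges weakly to a point that is not fixed.*

*(ii) The same conclusion holds for (3), with a suitable admissible sequence $\{\alpha_n\}$.*

*In particular, the constant $E(L)$ in Theorem 3.2 is best possible for each scheme.*

**Proof** Choose $\sigma\in(\sigma_L,1)$ with $\kappa>E(L)-\varepsilon/2$. Then $\Lambda(\sigma)<L$, and we apply Lemma 3.4 with $\varepsilon/2$. The resulting mappings have $\theta_n=0$. Since $T^0=I$, both schemes give $x_1=x_0$.

(i) Take
$$a_n=1-\beta_n,\qquad c_n=\frac{1-\alpha_n-a_n^2}{2\beta_n}.$$
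The condition $a_n<c_n$ is equivalent to $\alpha_n<\beta_n^2$. Also $c_n<1-\beta_n/2$ and $\liminf c_n>0$. So the hypotheses of Lemma 3.4 hold.

Suppose that the scheme has reached the point $x_n$ of that lemma. By (a), $y_n=\alpha_nx_n+(1-\alpha_n)u_n$. By (5), the inequality defining $C_n$ becomes
$$\|u_n-v\|^2\le\|z_n-v\|^2+\alpha_n\|u_n-x_n\|^2 .$$
Expanding around $x_n$ shows that $C_n=B\cap D_n$. By (b), the projection $x_{n+1}$ of $x_0$ onto $D_n$ belongs to $B\cap Q_n$. It is therefore the next iterate of the scheme. Induction and (c) complete the proof.

(ii) Take $a_n=0$ and $c_n=1/4$. With the points of Lemma 3.4, set $\alpha_0=1/2$ and
$$\alpha_n=\frac{\|u_n-x_n\|^2}{2\|u_n-x_0\|^2}\qquad(n\ge1).$$
This sequence is admissible by (d). By (5), the inequality defining $C_n$ in (3) becomes
$$\|u_n-v\|^2\le\|x_n-v\|^2+\tfrac12\|u_n-x_n\|^2 .$$
So again $C_n=B\cap D_n$, and we conclude as in (i). $\square$

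**Remark 3.1** For admissible parameters, $\alpha_n<\beta_n^2$ holds automatically for all large $n$. The extra condition in (i) thus concerns only finitely many terms.

**Remark 3.2** For quasi-nonexpansive, uniformly $L$-Lipschitzian mappings, $E(L)$ is also the exact constant for the original scheme (1), with any $\alpha_n\ge0$ satisfying $\sup\alpha_n<1$. The argument of Lemma 2.1 gives $F(T)\subset Q_n$ and $x_n-Tx_n\to0$, so the proof of Theorem 3.2 applies. For the lower bound, take $a_n=0$ and $c_n=(1-\alpha_n)/2$, and replace $S^{-n}$ by $S^{-1}$ in Step 3. Then $Tx_n=u_n$ and $C_n=B\cap D_n$.

## References

Baillon, J.-B. (1979). Quelques aspects de la théorie des points fixes dans les espaces de Banach I. *Séminaire d'analyse fonctionnelle 1978–1979*, École Polytechnique, exposé VII.

Bauschke, H. H., Chen, J., & Wang, X. (2012). A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. arXiv:1211.1639.

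Browder, F. E. (1968). Semicontractive and semiaccretive nonlinear mappings in Banach spaces. *Bull. Amer. Math. Soc.*, 74, 660–665.

Cholamjiak, W., & Suantai, S. (2009). Monotone hybrid projection algorithms for an infinitely countable family of Lipschitz generalized asymptotically quasi-nonexpansive mappings. *Abstr. Appl. Anal.*, Article ID 297565.

Haugazeau, Y. (1968). *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*. Thèse, Université de Paris.

Kim, T. H., & Xu, H. K. (2006). Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups. *Nonlinear Anal.*, 64, 1140–1152.

Kirszbraun, M. D. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 22, 77–108.

Ma, Y. (2026). The sharp fixed-point threshold for uniformly Lipschitzian maps on Hilbert and CAT(0) spaces. arXiv:2612.05799.

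Nakajo, K., & Takahashi, W. (2003). Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. *J. Math. Anal. Appl.*, 279, 372–379.

Puturong, N. Strong convergence theorem according to hybrid methods for mapping asymptotically quasi-nonexpansive types. *Journal of Mathematics Research*.

Qin, X., Su, Y., & Shang, M. (2008). Strong convergence theorems for asymptotically nonexpansive mappings by hybrid methods. *Kyungpook Math. J.*, 48, 133–142.

Schoenberg, I. J. (1953). On a theorem of Kirzbraun and Valentine. *Amer. Math. Monthly*, 60, 620–622.

Tingley, D. (1984). Noncontractive uniformly Lipschitzian semigroups in Hilbert space. *Proc. Amer. Math. Soc.*, 92, 355–361.

Tingley, D., & Tingley, M. (2026). The exact fixed point threshold for uniformly Lipschitzian mappings in Hilbert space. arXiv:2612.23254.
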